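# A SHORT PROOF OF SART'S RISK BOUND FOR WAVELET DENSITY ESTIMATION ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the $\mathbb L^1$ risk bound established by M. Sart for his adaptive wavelet estimator of a density on $\mathbb R$. The estimator and the bound are unchanged, and no assumption is added: the analysing wavelets are piecewise constant, the sample size and the penalty constants are large enough, and the density lies in a weak Besov class (a strong one if $p=1$) with $\alpha>(1/p-1)_+$ and has weakly dominated tails of index $\theta<1$, $\theta\le p$. The only concentration result we quote is the bounded differences inequality.

## 1. INTRODUCTION.

Let $X_1,\dots,X_n$ be independent real random variables with an unknown common density $f$. We are interested in the $\mathbb L^1$ risk of estimators that keep some of the empirical wavelet coefficients of $f$ and discard the others.

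Term-by-term thresholding [DJKP96] adapts to the smoothness of $f$ at the price of a logarithmic factor. This factor was removed in [DJ96, HKP98] under additional assumptions such as boundedness. Densities with infinite support were treated in [JLL04, RBRTM11], up to logarithms. For the $\mathbb L^1$ loss, smoothness does not in general determine the rate, and Goldenshluger and Lepski [GL14] described the influence of the tails, again up to logarithms. Sart [Sar23] then built an estimator that reaches the exact minimax rates, even for unbounded, spatially inhomogeneous or fat tailed densities. He studied a parallel question for the Hellinger loss in [Sar24].

The main result of [Sar23] is its Theorem 2, the upper bound. The only proof we know of is the original one. It goes through 27 lemmas, five final cases and four appendices. It relies on Talagrand's inequality, on a maximal inequality for VC subgraph classes [GK06] and on the concentration of self-bounding functionals [BLM00]. We prove the same theorem, for the same estimator, from three observations.

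First, all the rates are polynomially slower than $n^{-1/2}$. Fluctuations of order $n^{-1/2}\log^k n$ are thus harmless, and the bounded differences inequality is accurate enough. Second, no supremum over sets of coefficients has to be studied. The error made on any set is at most a sum of thresholds plus the total excess of the errors over these thresholds, and the mean of this excess can be bounded one coefficient at a time (Lemma 1). Third, the cost of a block of coefficients is at most a weighted geometric mean of a bias term and a noise term (Lemma 4). If we sum these costs over the resolutions *at a fixed noise level*, the cases $p<1$ and $p\ge1$ merge, and the rates can be read off a geometric series.

We use no lemma of [Sar23], but we borrow several ideas from it: the comparison of penalized criteria, the insertion of a deterministic set between two empirical blocks, the count of coefficients through the tail condition, and the use of the $\ell^1$ norm when $p=1$, $\theta=1/2$. Other ingredients are classical. The first step of Lemma 1 is a self-normalized exponential bound in the spirit of [dlPKL04], obtained from the inequality $\log(1+y)\ge y-y^2$ used in [CBMS07]. The application of bounded differences to $\mathbb L^1$ errors goes back to Devroye [Dev91]. The allocation of coefficients in Lemma 6 follows Birgé and Massart [BM00].

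The estimator is recalled in Section 2. The theorem is stated in Section 3 and proved in Section 4. Throughout, $n\ge2$, $|K|$ is the cardinality of $K$ and $\log_+x=\log(e+x)$. We write $Pg=\int gf$ and $P_ng=n^{-1}\sum_{i}g(X_i)$.

## 2. ESTIMATION PROCEDURE

**2.1. Bi-orthogonal wavelet basis.** As in [Sar23], $\phi,\psi,\bar\phi,\bar\psi$ are bounded, compactly supported bi-orthogonal wavelets [CDF92], with $\phi=1_{[0,1]}$ and $\psi$ a step function supported in $[-L_\psi,L_\psi]$, $L_\psi\ge1$. We normalize them for the $\mathbb L^1$ loss. For $j\ge0$ and $k\in\mathbb Z$, let
$$g_{j,k}=\psi(2^j\cdot-k),\qquad \bar g_{j,k}=2^j\bar\psi(2^j\cdot-k),\qquad g_{-1,k}=\phi(\cdot-k),\qquad \bar g_{-1,k}=\bar\phi(\cdot-k).$$
For $j\ge-1$, let
$$b_{j,k}=Pg_{j,k},\quad \hat b_{j,k}=P_ng_{j,k},\quad e_{j,k}=|\hat b_{j,k}-b_{j,k}|,\quad s_{j,k}=Pg_{j,k}^2,\quad \hat s_{j,k}=P_ng_{j,k}^2.$$
The usual wavelet coefficient is $2^{j/2}b_{j,k}$ when $j\ge0$. Every density satisfies, in $\mathbb L^1$ (see Appendix A),
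$$f=\sum_{j\ge-1}\sum_{k\in\mathbb Z}b_{j,k}\,\bar g_{j,k}.\tag{1}$$

There is a number $B\ge1$ such that, at every point $x$, at most $B$ of the values $|g_{j,k}(x)|$, $k\in\mathbb Z$, are non-zero, and these lie in $[1/B,B]$. We may take $B=2$ if $j=-1$, and $B$ depending only on $\psi$ if $j\ge0$. With $\widehat Z_j=\{k:\hat s_{j,k}>0\}$, it follows that
$$\sum_k|g_{j,k}|\le B^2,\quad \sum_kg_{j,k}^2\le B^3,\quad |b_{j,k}|\le Bs_{j,k},\quad |\widehat Z_j|\le Bn,\quad \hat s_{j,k}\ge\frac1{B^2n}\ \text{ for }k\in\widehat Z_j.\tag{2}$$

**2.2. Sart's estimator.** The procedure depends on positive parameters $\rho_{-1},\varsigma_{-1},\rho_0,\varsigma_0$. Put $\rho_j=\rho_0$ and $\varsigma_j=\varsigma_0$ for $j\ge1$. Define
$$H_{j,r}=\{k:\hat s_{j,k}>2^{-r-1}\},\quad G_{j,r}=\{k:2^{-r-1}<\hat s_{j,k}\le2^{-r}\},\quad G'_{j,r}=\{k:2^{-r-2}<\hat s_{j,k}\le2^{-r+1}\}.$$
Each integer $\ell\ge0$ splits $\widehat Z_j$ into a *head block* $H_{j,j+\ell}$ and *ordinary blocks* $G_{j,r}$, $r>j+\ell$. We say that $r$ is *small* (at resolution $j$) if $2^r\le\varsigma_jn/\log((j+2)n)$, and set
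$$\hat\lambda_{j,r}=\begin{cases}\min\{|G'_{j,r}|,\,2^{r+1}\}&\text{if $r$ is small,}\\ \min\{|\widehat Z_j|+2(2L_\psi+1)(\log(j+2)+2\log n+1),\,2^{r+1}\}&\text{otherwise.}\end{cases}$$
Let $L_{j,r}=\log((j+2)(r+1)n)$. The price of $x$ coefficients is
$$\sqrt{\frac xn}+\frac xn\log_+\frac{2^{r+1}}x+\sqrt{\frac{L_{j,r}}n}+\frac{L_{j,r}}n\tag{3}$$
in the head block $H_{j,r}$, and
$$x\sqrt{\frac{2^{-r}}n\log_+\frac{\hat\lambda_{j,r}}x}+\frac xn\log_+\frac{\hat\lambda_{j,r}}x+\sqrt{\frac{x2^{-r}L_{j,r}}n}+\frac{L_{j,r}}n\tag{4}$$
in the ordinary block $G_{j,r}$. At $x=0$, such expressions are defined by continuity. For $K\subset\widehat Z_j$, let $\mathrm{pen}_{j,\ell}(K)$ be the sum, over the non-empty blocks of the partition indexed by $\ell$, of the price of the part of $K$ lying in the block. Let $(\hat\ell_j,\widehat K_j)$ minimize
$$-\sum_{k\in K}|\hat b_{j,k}|+\rho_j\,\mathrm{pen}_{j,\ell}(K)\qquad\text{over }\ell\ge0,\ K\subset\widehat Z_j.\tag{5}$$
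Finally, let $\widehat J$ be the least non-negative integer such that $\min_{i\ne i'}|X_i-X_{i'}|>2^{1-\widehat J}L_\psi$, and
$$\hat f=\sum_{j=-1}^{\widehat J}\sum_{k\in\widehat K_j}\hat b_{j,k}\,\bar g_{j,k}.$$

This is the estimator of [Sar23, Section 2.3], whose two successive minimizations are merged in (5). The prices are written as in displays (58) and (60) of that paper, and a factor $\sqrt2$ due to our normalization is absorbed in $\rho_{-1}$. Two conventions are needed for the criterion to be finite: empty blocks are not charged, and $r+1$ is read as $1$ in $L_{-1,-1}$.

## 3. THEORETICAL RESULTS.

**3.1. Classes of functions.** Let $p\in(0,\infty]$ and $\alpha>(1/p-1)_+$, so that
$$a=\alpha+1-1/p>0.$$
Let $b^*_{j,1}\ge b^*_{j,2}\ge\cdots$ be the non-increasing rearrangement of $(|b_{j,k}|)_k$. A density lies in the weak Besov class $\mathcal{WB}^\alpha_{p,\infty}(R)$ if
$$b^*_{j,i}\le R\,2^{-ja}\,i^{-1/p}\qquad\text{for all }j\ge0,\ i\ge1.\tag{6}$$
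It lies in the strong class $\mathcal B^\alpha_{1,\infty}(R)\subset\mathcal{WB}^\alpha_{1,\infty}(R)$ if $\sum_k|b_{j,k}|\le R2^{-j\alpha}$ for all $j\ge0$.

Let $F_{j,k}$ be the integral of $f$ over $[2^{-j}(k-1/2),2^{-j}(k+1/2)]$. For $\theta\in[0,1)$, the weak tail dominance condition $f\in\mathcal{WT}_\theta(M)$ means that
$$|\{k:F_{j,k}\ge t\}|\le M2^{j(1-\theta)}t^{-\theta}\qquad\text{for all }j\ge0,\ t>0.\tag{7}$$
These are the definitions of [Sar23] with the weak norms written out. The class $\mathcal F_{\alpha,p,\theta}(R,M)$ consists of the densities of $\mathcal{WB}^\alpha_{p,\infty}(R)\cap\mathcal{WT}_\theta(M)$ if $p\ne1$, and of those of $\mathcal B^\alpha_{1,\infty}(R)\cap\mathcal{WT}_\theta(M)$ if $p=1$.

**3.2. Minimax rates.** Set $\theta_0=\alpha/(2\alpha+1-1/p)\in(0,1)$ and
$$\beta_1=\begin{cases}1/(2\alpha+1)&\text{if }\theta\le\theta_0,\\ (1-\theta)/(\alpha+1-\theta/p)&\text{if }\theta>\theta_0,\end{cases}\qquad \beta_2=\frac{a\beta_1}{1-\theta},\qquad\gamma=\alpha\beta_1,$$
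$$\nu_n=\begin{cases}\log n&\text{if }\theta=\theta_0,\ p\ne1,\\(\log n)^{2\gamma}&\text{if }\theta=\theta_0,\ p=1,\\1&\text{otherwise.}\end{cases}$$

**Theorem 1** (Theorem 2 of [Sar23])**.** *There are universal constants $\bar\varrho_{-1},\varsigma_{-1}$, and constants $\bar\varrho_0,\varsigma_0$ depending only on $\psi$, with the following property. Let $\rho_{-1}\ge\bar\varrho_{-1}$, $\rho_0\ge\bar\varrho_0$, $p\in(0,\infty]$, $\alpha>(1/p-1)_+$, $\theta\in[0,1)\cap[0,p]$, $R>0$ and $M\ge1$. Then, for all $n\ge n_0$,*
$$\sup_{f\in\mathcal F_{\alpha,p,\theta}(R,M)}\mathbb E\|f-\hat f\|_1\le c\left[R^{\beta_1}M^{\beta_2}\nu_n+M1_{\gamma=1-\theta}\right]n^{-\gamma}.\tag{8}$$
*Here $c$ depends only on $\alpha,p,\theta,\rho_{-1},\rho_0$ and the wavelets, and $n_0$ only on $\alpha,p,\theta,R,M$.*

In [Sar23], $\alpha$ is also required to be smaller than the regularity of the basis. This serves to identify the classes with the usual Besov ones and plays no role below. A matching lower bound, for $\theta>0$ and $R,M$ large enough, is Proposition 3 there. We do not revisit it.

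The proof gives two small complements. The strong Besov condition is used only in Section 4.6. Hence, when $p=1$, (8) also holds for the densities of $\mathcal{WB}^\alpha_{1,\infty}(R)\cap\mathcal{WT}_\theta(M)$, provided $\nu_n$ is replaced by $\log n$ if $\theta=1/2$. Moreover, the theorem remains true if $\ell$ is fixed to $1$ in (5).

## 4. PROOF OF THEOREM 1.

Unless otherwise stated, $x\lesssim y$ means $x\le cy$ with $c$ as in Theorem 1. Put
$$J=\lfloor\log^2n\rfloor,\qquad h_r=\min\{1,\sqrt{2^r/n}\},\qquad t_r=2^{-r}h_r.$$
Note that $\log((j+2)n)\le3\log n$ for $j\le J$. The number $t_r$ is the noise level of a coefficient with $s_{j,k}\approx2^{-r}$. We measure the cost of a finite set $G\subset\mathbb Z$, for $\lambda\ge0$, by
$$\Psi_{j,r}(G,\lambda)=\min_{K\subset G}\Big\{\sum_{k\in G\setminus K}|b_{j,k}|+t_r|K|\log_+\frac\lambda{|K|}\Big\}.$$
In particular, $\Psi_{j,r}(G,0)=\sum_{k\in G}\min\{|b_{j,k}|,t_r\}$. For $r\ge0$, let $\bar G_{j,r}=\{k:2^{-r-1}<\min(s_{j,k},1)\le2^{-r}\}$ and
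$$W_{j,r}=\Psi_{j,r}(\bar G_{j,r},0)+1_{j\le J}\,\mathbb E\,\Psi_{j,r}(G_{j,r},\hat\lambda_{j,r}).$$
The cost of the head block is
$$T_j=\min_{K\subset H_{j,j+1}}\Big\{\sum_{k\in H_{j,j+1}\setminus K}|b_{j,k}|+\sqrt{\frac{|K|}n}+\frac{|K|\log^2n}n\Big\}.$$
The probabilistic part of the proof is the following non-asymptotic bound.

**Theorem 2.** *There are constants $\bar\varrho_{-1},\varsigma_{-1},\bar\varrho_0,\varsigma_0$, with the dependence stated in Theorem 1, such that if $\rho_{-1}\ge\bar\varrho_{-1}$ and $\rho_0\ge\bar\varrho_0$, then for every density $f$,*
$$\mathbb E\|f-\hat f\|_1\lesssim\sum_{j\ge-1}\sum_{r\ge0}W_{j,r}+\sum_{j=-1}^J\mathbb ET_j+\sum_{j>J}\mathbb P(\widehat J\ge j)+\frac{\log^4n}{\sqrt n}.\tag{9}$$
*The implied factor depends only on $\rho_{-1},\rho_0$ and the wavelets.*

**4.1. Proof of Theorem 2.** We shall use the bounded differences inequality [McD89]: if $Y=Y(X_1,\dots,X_n)$ changes by at most $v/n$ when one observation is modified, then
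$$\mathbb P(|Y-\mathbb EY|\ge t)\le2e^{-2nt^2/v^2}\qquad\text{for all }t>0.\tag{10}$$

**Lemma 1.** *Let $g$ be a bounded measurable function, $\mu>0$ such that $\mu\|g\|_\infty\le1/2$, and $u\ge1$. Then*
$$\mathbb E\Big(|P_ng-Pg|-\mu P_ng^2-\frac u{\mu n}\Big)_+\le\frac{4e^{-u}}{\mu n}\min\{1,\mu^2nPg^2\}.$$

*Proof of Lemma 1.* Let $U=\mu n(P_ng-Pg)$, $Y=|U|-\mu^2nP_ng^2$ and $v=\mu^2nPg^2$. For $|y|\le1/2$, we have $e^{y-y^2}\le1+y$ and $e^y\le1+y+y^2$. By independence,
$$\mathbb Ee^{\pm U-\mu^2nP_ng^2}\le(1\pm\mu Pg)^ne^{\mp\mu nPg}\le1,\qquad \mathbb Ee^{\pm U}\le(1\pm\mu Pg+\mu^2Pg^2)^ne^{\mp\mu nPg}\le e^v.$$
The first bound gives $\mathbb Ee^Y\le2$. When $v\le1$, the second gives
$$\mathbb E(e^Y-2)_+\le\mathbb E(e^U+e^{-U}-2)\le2(e^v-1)\le4v.$$
Hence $\mathbb E(e^Y-2)_+\le4\min\{1,v\}$ in all cases. Finally, $e^u(Y-u)_+\le(e^Y-e^u)_+\le(e^Y-2)_+$. $\square$

**Lemma 2.** *Let $-1\le j\le J$. There are $\varsigma\in(0,1]$, $\bar\varrho$ and $c$, depending only on $B$, such that if $\varsigma_j=\varsigma$, the following holds on an event $\Omega_j$ of probability at least $1-c/n$: for all $\ell\ge0$ and $K\subset\widehat Z_j$,*
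$$2\sum_{k\in K}e_{j,k}\le\bar\varrho\,\mathrm{pen}_{j,\ell}(K)+c\,\frac{\log^2n}{\sqrt n}.$$

*Proof of Lemma 2.* We drop the index $j$. All constants in this proof depend only on $B$. Let $\mu_0=1/(10B^2)$ and $D_r=\{k:0.4\le2^rs_k\le1.2\}$.

*Step 1: location of the blocks.* Apply Lemma 1 to each $g_k^2$ with $\mu=\mu_0$ and $u=2\log n$. Since $\mu_0P_ng_k^4\le\hat s_k/10$ and $\sum_kPg_k^4\le B^5$,
$$\mathbb E\sum_k\Big(|\hat s_k-s_k|-\frac{\hat s_k}{10}-\frac{20B^2\log n}n\Big)_+\lesssim\frac1{n^2}.$$
By Markov's inequality, with probability at least $1-c/n$, we have $|\hat s_k-s_k|\le\hat s_k/10+22B^2(\log n)/n$ for all $k$. Take $\varsigma=1/(440B^2)$. When $r$ is small, this reads $|\hat s_k-s_k|\le\hat s_k/10+2^{-r}/20$, and so
$$G_r\subset D_r\subset G'_r.\tag{11}$$

*Step 2: a bound valid for all sets.* By (2), a non-empty ordinary block has $1\le2^r\le B^2n$. Let $D$ be either $\mathbb Z$ or one of the sets $D_r$ with $1\le2^r\le B^2n$. Let $m\le n$ and $u\le1+\log_+(2B^2n)$ be positive integers, and put
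$$\mu=\mu_0\sqrt{m/n},\qquad S=\sum_{k\in D}\Big(e_k-\mu\hat s_k-\frac u{\mu n}\Big)_+.$$
By (2), modifying one observation changes $S$, and also $|\widehat Z|/n$, by at most $4B^3/n$. There are $O(n\log^2n)$ triples $(D,m,u)$. By (10), with probability at least $1-1/n$, all these variables are within $c\sqrt{(\log n)/n}$ of their means. Let $\Omega_j$ be the intersection of this event with that of Step 1.

Any set $K\subset D$ of size $x$ satisfies $\sum_Ke_k\le\mu\sum_K\hat s_k+xu/(\mu n)+S$. Bounding $\mathbb ES$ by Lemma 1, we get on $\Omega_j$
$$\sum_{k\in K}e_k\lesssim\sqrt{\frac mn}\sum_{k\in K}\hat s_k+\frac{xu+e^{-u}\Gamma}{\sqrt{mn}}+\frac{\log n}{\sqrt n},\qquad\text{where }\Gamma=\sum_{k\in D}\min\{1,ms_k\}.\tag{12}$$
Moreover,
$$\Gamma\le\min\{B^3m,\ |D|,\ 2B^2\,\mathbb E|\widehat Z|\}.\tag{13}$$
The last bound holds because $\mathbb P(g_k(X_1)\ne0)\ge s_k/B^2$, whence $\mathbb P(k\in\widehat Z)\ge1-e^{-ns_k/B^2}\ge\min\{1,ns_k\}/(2B^2)$.

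*Step 3: choice of $D,m,u$.* Suppose that $K$ lies in a head block and has size $x\ge1$. Take $D=\mathbb Z$, $u=1$ and $m=\min\{x,n\}$, so that $x/B\le m\le x$. Then (2), (12) and (13) give
$$\sum_{k\in K}e_k\lesssim\sqrt{\frac xn}+\frac{\log n}{\sqrt n}.$$

Suppose now that $K$ lies in an ordinary block $G_r$ and has size $x\ge1$. Take $u=\lceil\log_+(\hat\lambda_r/x)\rceil$ and $m=\min\{u2^r,n\}$. We can choose $D\supset K$ so that $\Gamma\lesssim u\hat\lambda_r+\sqrt m\log n$, by using the three bounds of (13) in turn.

- If $\hat\lambda_r=2^{r+1}$, take $D=\mathbb Z$. Then $\Gamma\le B^3u\hat\lambda_r$.
- If $r$ is small and $\hat\lambda_r=|G'_r|$, take $D=D_r$. Then $K\subset D$ and $\Gamma\le\hat\lambda_r$ by (11).
- Otherwise $r$ is not small, so $m\gtrsim n/\log n$, and $\hat\lambda_r\ge|\widehat Z|$. Take $D=\mathbb Z$. Then $\Gamma\lesssim|\widehat Z|+\sqrt{n\log n}\lesssim\hat\lambda_r+\sqrt m\log n$.

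Since $e^{-u}\le\min\{1,x/\hat\lambda_r\}$ and $\sum_K\hat s_k\le x2^{-r}$, (12) yields
$$\sum_{k\in K}e_k\lesssim x2^{-r}\sqrt{\frac mn}+\frac{xu}{\sqrt{mn}}+\frac{\log n}{\sqrt n}\lesssim x\sqrt{\frac{2^{-r}u}n}+\frac{xu}n+\frac{\log n}{\sqrt n}.$$
As $u\le2\log_+(\hat\lambda_r/x)$, the error in either kind of block is at most a multiple of its price, (3) or (4), plus $c(\log n)/\sqrt n$. We sum over the $O(\log n)$ non-empty blocks. $\square$

*Proof of Theorem 2.* Lemma 2 provides $\bar\varrho_{-1},\varsigma_{-1}$ (with $B=2$) and $\bar\varrho_0,\varsigma_0$. Set $\widehat K_j=\emptyset$ for $j>\widehat J$. By (1) and (2),
$$\|f-\hat f\|_1\lesssim\sum_{j\ge-1}\Delta_j,\qquad\text{where }\Delta_j=\sum_{k\in\widehat K_j}e_{j,k}+\sum_{k\notin\widehat K_j}|b_{j,k}|\le2B^2.$$

We first deal with the coefficients that are hardly observed. Let $V_j=\sum_k|b_{j,k}|1_{|\hat b_{j,k}|\le B/n}$. Its $k$-th term is at most $\min\{|b_{j,k}|,e_{j,k}+B/n\}$, and $\mathbb Ee_{j,k}\le\sqrt{s_{j,k}/n}$. We use $1/n\le\sqrt{s_{j,k}/n}$ if $s_{j,k}\ge1/n$, and $|b_{j,k}|\le Bs_{j,k}$ otherwise. This gives
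$$\mathbb EV_j\lesssim\sum_k\min\Big\{|b_{j,k}|,\,s_{j,k},\,\sqrt{s_{j,k}/n}\Big\}\lesssim\sum_{r\ge0}\Psi_{j,r}(\bar G_{j,r},0).\tag{14}$$
If $j>\widehat J$, the support of each $g_{j,k}$ contains at most one observation, and thus $\Delta_j=V_j$.

Suppose now that $j\le\min\{J,\widehat J\}$ and that $\Omega_j$ occurs. Let $\xi=c(\log^2n)/\sqrt n$. For every $K\subset\widehat Z_j$, Lemma 2 and the minimality in (5) give
$$\begin{aligned}\Delta_j&\le\sum_k|b_{j,k}|-\sum_{k\in\widehat K_j}|\hat b_{j,k}|+2\sum_{k\in\widehat K_j}e_{j,k}\\&\le\sum_k|b_{j,k}|-\sum_{k\in K}|\hat b_{j,k}|+\rho_j\,\mathrm{pen}_{j,1}(K)+\xi\\&\le\sum_{k\notin K}|b_{j,k}|+2\rho_j\,\mathrm{pen}_{j,1}(K)+2\xi.\end{aligned}$$
The indices outside $\widehat Z_j$ contribute at most $V_j$. In each non-empty block of the partition $\ell=1$, we have $L_{j,r}\lesssim\log n$ and $x2^{-r}\le2B^3$. The terms of the penalty containing $L_{j,r}$ therefore add up to $O(\xi)$. In the head block, $\log_+(2^{j+2}/x)\lesssim\log^2n$ for $x\ge1$. In a non-empty ordinary block, $2^r\le B^2n$, so that $\sqrt{2^{-r}/n}$ and $1/n$ are both $O(t_r)$. Minimizing over $K$ block by block, we obtain
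$$\Delta_j\lesssim V_j+T_j+\sum_{r\ge0}\Psi_{j,r}(G_{j,r},\hat\lambda_{j,r})+\xi.$$
In the two remaining situations, namely $j\le\min\{J,\widehat J\}$ outside $\Omega_j$ and $J<j\le\widehat J$, we use $\Delta_j\le2B^2$. Taking expectations, using (14) and summing over $j$ gives (9). $\square$

**4.2. Proof of Theorem 1: intermediate lemmas.** From now on, $f$ is a density satisfying (6) and (7). Put
$$A=M^{1/(1-\theta)}\ge1,\qquad Q=RA^a,\qquad d_0=\frac1{2\alpha+1},\qquad d(\vartheta)=\frac{1-\vartheta}{\alpha+1-\vartheta/p}.$$
Since $1/d(\vartheta)=a/(1-\vartheta)+1/p$, the function $d$ is strictly decreasing on $[0,1)$, with $d(0)=1/(\alpha+1)<\min\{1,p\}$ and $d(\theta_0)=d_0$. Therefore
$$\beta_1=\min\{d_0,d(\theta)\},\qquad\gamma<1/2,\qquad R^{\beta_1}M^{\beta_2}n^{-\gamma}=(Qn^{-\alpha})^{\beta_1}.\tag{15}$$
In Lemmas 3 to 5, $\vartheta$ is any number in $[\theta,1)\setminus\{0\}$, and the constants may depend on it. It will always be chosen as a function of $\alpha,p,\theta$.

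**Lemma 3.** *For all $j\ge-1$ and $y>0$, $\ \sum_k\min\{1,ys_{j,k}\}\lesssim(A2^j)^{1-\vartheta}y^\vartheta$.*

*Proof of Lemma 3.* For $j\ge0$, (7) gives
$$\sum_k\min\{1,yF_{j,k}\}=\int_0^1|\{k:yF_{j,k}\ge t\}|\,dt\le\frac{(A2^j)^{1-\theta}y^\theta}{1-\theta}.$$
This sum is also at most $y$. A weighted geometric mean of the two bounds replaces $\theta$ by $\vartheta$. It remains to note that $s_{j,k}\le B^2\sum_{|k'-k|\le L_\psi+1}F_{\max(j,0),k'}$ and that $\min\{1,\cdot\}$ is subadditive. $\square$

The next weights account for the change of formula in $\hat\lambda_{j,r}$. Let $n_*=\min\{\varsigma_{-1},\varsigma_0\}\,n/(3\log n)$. Set $q_r=n2^{-r}$ if $n_*<2^r<n$, $q_r=1$ otherwise, and $\omega_r=1+\log q_r$. For fixed $\kappa\ge0$ and $\kappa'>0$,
$$\sum_{r\ge0}\omega_r\min\big\{(2^r/n)^\kappa,(2^r/n)^{-\kappa'}\big\}\lesssim\begin{cases}1&\text{if }\kappa>0,\\ \log n&\text{if }\kappa=0.\end{cases}\tag{16}$$
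The first case follows from $\omega_r\le1+|\log(2^r/n)|$, and the second from $\sum_r(\omega_r-1)\lesssim1+\log^2(n/n_*)\lesssim\log n$.

**Lemma 4.** *Let $r\ge0$ and $N=(A2^j)^{1-\vartheta}2^{r\vartheta}$. The inequality*
$$W_{j,r}\lesssim\omega_r\,\big(R2^{-ja}N^{1-1/p}\big)^\delta\,(Nt_r)^{1-\delta}$$
*holds with $\delta=0$ for all $j\ge-1$, and with $\delta=1/(\alpha+1)$ for all $j\ge0$.*

*Proof of Lemma 4.* Consider a finite set $G$ and $\lambda\ge0$, and let $N'=|G|+\lambda/q_r$. Rank the elements of $G$ by decreasing $|b_{j,k}|$ and take $K=\{k\in G:|b_{j,k}|>t_r\}$, which is an initial segment. We have $|K|\log_+(\lambda/|K|)\le\sum_{i\le|K|}\log_+(\lambda/i)$ and $1\le\log_+(\lambda/i)\le\omega_r\log_+(N'/i)$. Hence, using (6) when $\delta>0$,
$$\begin{aligned}\Psi_{j,r}(G,\lambda)&\le\omega_r\sum_{1\le i\le N'}\min\{b^*_{j,i},t_r\}\log_+(N'/i)\\&\le\omega_r(R2^{-ja})^\delta t_r^{1-\delta}\sum_{1\le i\le N'}i^{-\delta/p}\log_+(N'/i)\\&\le\omega_r(R2^{-ja})^\delta t_r^{1-\delta}\,(N')^{1-\delta/p}\int_0^1y^{-\delta/p}\log_+(1/y)\,dy.\end{aligned}$$
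As $\delta<p$, the integral is finite and the bound is concave in $N'$. By Jensen's inequality, it suffices to check that $\mathbb EN'\lesssim N$ for the two terms of $W_{j,r}$.

By Markov's inequality and Lemma 3, each of $|\bar G_{j,r}|$, $\mathbb E|G_{j,r}|$ and $\mathbb E|G'_{j,r}|$ is at most $\sum_k\min\{1,2^{r+2}s_{j,k}\}\lesssim N$. This settles the first term, and the second when $r$ is small. If $j\le J$ and $r$ is not small, then $2^r>n_*$. Since $\mathbb P(k\in\widehat Z_j)\le\min\{1,B^2ns_{j,k}\}$ and $\vartheta>0$, Lemma 3 gives
$$\mathbb E\hat\lambda_{j,r}\lesssim\mathbb E|\widehat Z_j|+\log n\lesssim(A2^j)^{1-\vartheta}n^\vartheta=(n2^{-r})^\vartheta N\le q_rN.\qquad\square$$

**Lemma 5.** *Let $d=d(\vartheta)$. For all $r\ge0$,*
$$W_r:=\sum_{j\ge0}W_{j,r}\lesssim\omega_r\,(Q2^{-r\alpha})^d\,h_r^{1-d}.$$

*Proof of Lemma 5.* Put $z_j=(A2^{j-r})^{1-\vartheta}$ and $w=(Q2^{-r\alpha}/h_r)^d$. In Lemma 4, $N=2^rz_j$, so that
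$$Nt_r=h_rz_j,\qquad\frac{R2^{-ja}N^{-1/p}}{t_r}=\frac{Q2^{-r\alpha}}{h_r}(A2^{j-r})^{-(\alpha+1-\vartheta/p)}=\Big(\frac w{z_j}\Big)^{1/d}.$$
Thus $W_{j,r}\lesssim\omega_rh_rz_j(w/z_j)^{\delta/d}$. Take $\delta=0$ when $z_j\le w$, and $\delta=1/(\alpha+1)>d$ when $z_j>w$. Both series are geometric, and their sum is $O(\omega_rh_rw)$. $\square$

We call a term *negligible* if it is $\lesssim\varepsilon_n$ for a sequence $\varepsilon_n=o(n^{-\gamma})$ that depends only on $\alpha,p,\theta,R,M$. Such a term is absorbed in (8) for $n\ge n_0(\alpha,p,\theta,R,M)$.

**Lemma 6.** *The sum $\sum_{j>J}\mathbb P(\widehat J\ge j)$ is negligible. Moreover, if $m=(R^2n)^{d_0}\ge1$,*
$$\sum_{j=-1}^JT_j\lesssim(Rn^{-\alpha})^{d_0}+\frac{m\log^4n}n,$$
*and the last term is negligible.*

*Proof of Lemma 6.* Let $\epsilon=\min\{\alpha/2,a,1\}$. The right-hand side of (6) equals $R2^{-j\epsilon}i^{\epsilon-\alpha-1}(i2^{-j})^{a-\epsilon}$. For any fixed $C$ and all $j\ge0$, $y>0$, we deduce
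$$\sum_{y<i\le C2^j}b^*_{j,i}\lesssim R2^{-j\epsilon}y^{\epsilon-\alpha}.\tag{17}$$

By (2), $|H_{j,j+1}|\le4B^32^j$. If $2^j\le m$, we keep the whole block and get $T_j\lesssim\sqrt{2^j/n}+m(\log^2n)/n$. If $2^j>m$, we keep its $\lfloor y\rfloor$ largest coefficients (all of them if there are fewer), where $y=m(m2^{-j})^{\epsilon/\alpha}\le m$. By (17),
$$T_j\lesssim Rm^{-\alpha}(m2^{-j})^{\epsilon^2/\alpha}+\sqrt{m/n}\,(m2^{-j})^{\epsilon/(2\alpha)}+m(\log^2n)/n.$$
Since $Rm^{-\alpha}=\sqrt{m/n}=(Rn^{-\alpha})^{d_0}$ and $\gamma\le\alpha d_0$, summing over $j$ proves the claims on $T_j$.

Let now $j\ge1$, let $I$ be an interval of length $2^{3-j}L_\psi$, and put $f_l=\sum_kb_{l,k}\bar g_{l,k}$. By (2), $\|f_l\|_\infty\lesssim2^l$, and so $\int_I|f_l|\lesssim2^{l-j}$. Besides, $I$ meets the supports of $O(2^l)$ functions $\bar g_{l,k}$, and (17) with $y=1/2$ gives $\int_I|f_l|\lesssim R2^{-l\epsilon}$ for $l\ge0$. We use the first bound for $l\le j/2$ and the second for $l>j/2$. By (1), $\int_If\lesssim(1+R)2^{-j\epsilon/2}$.

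If $\widehat J\ge j$, two observations are within $2^{2-j}L_\psi$ of each other. A union bound over the pairs gives $\mathbb P(\widehat J\ge j)\lesssim n^2(1+R)2^{-j\epsilon/2}$. The sum over $j>\log^2n$ is therefore $\lesssim(1+R)/n$. $\square$

**4.3. Proof of Theorem 1: reduction to one series.** We take $n$ so large that $R^2n\ge1$ and $Qn^{-\alpha}\le1$. Then $(Rn^{-\alpha})^{d_0}\le(Qn^{-\alpha})^{\beta_1}$. By (15) and Lemma 6, the last three terms of (9) are of the required order.

We turn to the resolution $j=-1$. For $\vartheta\in[\theta,1)$ with $\vartheta>1/2$, Lemma 4 with $\delta=0$ and (16) give
$$\sum_{r\ge0}W_{-1,r}\lesssim\Big(\frac An\Big)^{1-\vartheta}\sum_{r\ge0}\omega_r\min\big\{(2^r/n)^{\vartheta-1/2},(2^r/n)^{\vartheta-1}\big\}\lesssim\Big(\frac An\Big)^{1-\vartheta}.$$
As $\theta\le p$, we have $\gamma\le\alpha d(\theta)\le1-\theta$. If $\gamma=1-\theta$, then $\theta>1/2$, and $\vartheta=\theta$ gives the term $Mn^{-\gamma}$ of (8). Otherwise, any $\vartheta$ with $\max\{\theta,1/2\}<\vartheta<1-\gamma$ gives a negligible term.

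It remains to show that, up to a negligible term,
$$\sum_{r\ge0}W_r\lesssim(Qn^{-\alpha})^{\beta_1}\nu_n.\tag{18}$$
Let $\kappa(\vartheta)=(1-d(\vartheta)/d_0)/2$. This number has the sign of $\vartheta-\theta_0$.

**4.4. Proof of (18) when $\theta\ge\theta_0$.** Here $\beta_1=d(\theta)$, and Lemma 5 with $\vartheta=\theta$ reads
$$W_r\lesssim(Qn^{-\alpha})^{\beta_1}\,\omega_r\min\big\{(2^r/n)^{\kappa(\theta)},(2^r/n)^{-\gamma}\big\}.$$
By (16), we get (18) with $\nu_n=1$ if $\theta>\theta_0$, and with $\nu_n=\log n$ if $\theta=\theta_0$. The latter factor is improved for $p=1$ in Section 4.6.

**4.5. Proof of (18) when $\theta<\theta_0$.** Here $\beta_1=d_0$. Fix $\theta<\vartheta_1<\theta_0<\vartheta_2<1$ and let $m=(Q^2n)^{d_0}$, so that $Qm^{-\alpha}=\sqrt{m/n}=(Qn^{-\alpha})^{d_0}$. If $2^r\le n_*$, then $\omega_r=1$ and $h_r=\sqrt{2^r/n}$. Applying Lemma 5 with $\vartheta_1$ and with $\vartheta_2$,
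$$W_r\lesssim(Qn^{-\alpha})^{d_0}\min\big\{(2^r/m)^{\kappa(\vartheta_1)},(2^r/m)^{\kappa(\vartheta_2)}\big\}.$$
The exponents have opposite signs, so these terms add up to $O((Qn^{-\alpha})^{d_0})$.

For the other $r$, let $d_1=d(\vartheta_1)\in(d_0,1)$. Since $\omega_r\le1+2\log(1/h_r)$, we have $\omega_rh_r^{1-d_1}\lesssim1$, and Lemma 5 gives
$$\sum_{2^r>n_*}W_r\lesssim Q^{d_1}\Big(\frac{\log n}n\Big)^{\alpha d_1}.$$
This is negligible because $d_1>d_0$.

**4.6. Proof of (18) when $p=1$ and $\theta=\theta_0$.** Here $\theta=1/2$, $Q=RA^\alpha$ and $f\in\mathcal B^\alpha_{1,\infty}(R)$. Let $j\ge0$. Taking $K=\emptyset$ in every block gives $\sum_rW_{j,r}\le2\sum_k|b_{j,k}|\le2R2^{-j\alpha}$. On the other hand, Lemma 4 with $\delta=0$, $\vartheta=1/2$, and (16) give
$$\sum_{r\ge0}W_{j,r}\lesssim\sqrt{\frac{A2^j}n}\sum_{r\ge0}\omega_r\min\{1,(2^r/n)^{-1/2}\}\lesssim\sqrt{\frac{A2^j}n}\,\log n.$$
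Summing the smaller of these two geometric sequences over $j$,
$$\sum_{r\ge0}W_r\lesssim R^{d_0}\Big(\frac{A\log^2n}n\Big)^{\alpha d_0}=(Qn^{-\alpha})^{\beta_1}(\log n)^{2\gamma}.$$
This completes the proof of Theorem 1. $\square$

## A. PROOF OF EQUALITY (1) IN $\mathbb L^1$.

This fact is classical. For $f\in\mathbb L^2$ and $j\ge0$, the sum of the resolutions $-1,\dots,j-1$ in (1) equals
$$\Pi_jf=\sum_{k\in\mathbb Z}\Big(\int_{k2^{-j}}^{(k+1)2^{-j}}f\Big)\,2^j\bar\phi(2^j\cdot-k),$$
and $\Pi_jf\to f$ in $\mathbb L^2$, see [CDF92]. Both the partial sum and $\Pi_j$ are bounded operators on $\mathbb L^1$, so they agree on $\mathbb L^1$. Moreover, $\|\Pi_jf\|_1\le\|\bar\phi\|_1\|f\|_1$ for all $j$.

If $f$ is bounded and compactly supported, the functions $\Pi_jf$ are supported in a common compact set, and convergence in $\mathbb L^2$ implies convergence in $\mathbb L^1$. Such functions are dense in $\mathbb L^1$, and the uniform bound on $\Pi_j$ extends the convergence to every $f\in\mathbb L^1$. $\square$
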